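# The critical bandwidth of adaptive graph-based regularization on rough Hölder functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hein proved that the regularizer of a random neighborhood graph converges to a weighted Dirichlet energy simultaneously for all $\alpha$-Hölder functions when $\alpha\ge3$. We determine how far this extends to $0<\alpha\le1$. On a compact manifold of dimension $m\ge3$, for $\alpha<1$ and every degree normalization, it holds if and only if the bandwidth $h\to0$ stays above a constant multiple of $n^{-\alpha/(m-2+2\alpha)}$. This scale exceeds the connectivity radius by a power of $n$, and no graph with nonnegative weights and edges of smaller order has the property. Above this scale, a Hölder-bounded class converges uniformly exactly when it is relatively compact in $H^1$. For weights without degree normalization we also find the thresholds for $m=2$ and for $\alpha=1$, $m\ge 2$. Finally, on closed manifolds and in an explicit parameter range, we obtain the exact uniform rate on the intersection of a Hölder ball and a Sobolev ball. No method based on $n$ function values has a better rate there.

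## 1 Introduction

A graph regularizer reads a function at finitely many points, whereas its continuum limit ignores sets of small capacity. For smooth functions this difference does not matter. The goal of this paper is to find out when it starts to matter.

Hein [13, Theorem 6] showed that the regularizer converges uniformly on Hölder balls of order $\alpha\ge3$, provided that $h\to0$ and $nh^{m+(m^2+m)/\alpha}\to\infty$. With an additional logarithmic factor he obtained convergence for all functions of the Hölder space at once. Such statements allow the function to depend on the sample.

Other work has improved the bandwidth conditions in three different settings.

- Rates for a fixed smooth function are given in [7], and uniform results for the graph Laplacian on smooth classes in [11, 12].
- Variational convergence holds near the connectivity radius [10], and variational and spectral results are known on still sparser graphs [2, 5].
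- Closest to our question, Burago, Ivanov and Kurylev [6] and García Trillos, Gerlach, Hein and Slepčev [9] compare the two energies on all of $H^1$. They first replace the point values of a function by averages over cells.

None of these results controls the regularizer, evaluated at point values, simultaneously for all rough functions.

We show that this problem has a length scale of its own. First, we prove a lower bound on the edge length which holds for arbitrary vertices and arbitrary nonnegative weights. Second, we show that Hein's graph attains it, endpoint included. This covers every normalization if $m\ge3$ and $\alpha<1$, and unnormalized weights in the remaining cases with $m\ge2$. Third, we identify classes on closed manifolds for which the regularizer is rate optimal among all methods. We do not address the optimal rate on Hölder balls of order $\alpha>1$.

Several of our tools are classical. The small capacity of a union of tiny balls is the mechanism of Cioranescu and Murat [8]. Our sampling inequality is a trace inequality in the spirit of [1], and lower bounds by functions that vanish at the nodes are standard in information-based complexity [15]. Spikes also cause the degeneracy of graph-based learning with few labels [16]. There a few spikes are too cheap on the graph, while here $n$ spikes are too expensive on it.

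## 2 The graph regularizer and its limit on rough functions

We first recall the two functionals and then describe the results.

### 2.1 The discrete and the continuous functional

Throughout, $M\subset\mathbb R^d$ is a smooth, compact, connected submanifold of dimension $m\ge2$, possibly with boundary. The points $X_1,X_2,\dots$ are i.i.d. with a positive density $p\in C^2(M)$. The kernel $k$ is supported in $[0,R_k^2]$ and is specified in Section 4.1. For $\lambda\in\mathbb R$ put

$$k_h(x,y)=\frac1{h^m}k\Big(\frac{\|x-y\|^2}{h^2}\Big),\qquad d_i=\frac1n\sum_{j=1}^nk_h(X_i,X_j),\qquad w_{ij}=\frac{k_h(X_i,X_j)}{(d_id_j)^\lambda},$$

with $w_{ij}=0$ if the numerator vanishes. The regularizer $S_{\lambda,h,n}$ of [13], which we abbreviate to $S_n$, and its limit are

$$S_n(f)=\frac1{2n(n-1)h^2}\sum_{i,j=1}^nw_{ij}\big(f(X_i)-f(X_j)\big)^2,\qquad S(f)=\frac{C_2}{2C_1^{2\lambda}}\int_M\|\nabla f\|^2p^{2-2\lambda}\,dV.$$

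Here $C_1=\int_{\mathbb R^m}k(\|y\|^2)\,dy$ and $C_2=\int_{\mathbb R^m}k(\|y\|^2)y_1^2\,dy$. (In [13] the constant is printed with $C_1^\lambda$. Each of the two degrees contributes such a factor.) We set $S(f)=\infty$ for $f\notin H^1(M)$. Both $\sqrt{S_n}$ and $\sqrt S$ are seminorms.

For $0<\alpha\le1$ the Hölder space $\mathcal F_\alpha$ has the norm

$$\|f\|_\alpha=\|f\|_\infty+[f]_\alpha,\qquad [f]_\alpha=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\|x-y\|^\alpha}.$$

**Definition 1.** *A function class is admissible if it is bounded in $\mathcal F_\alpha$ and is a relatively compact subset of $H^1(M)$.*

### 2.2 The critical bandwidth

**Definition 2.** *The critical bandwidth is*

$$h_n^*=\begin{cases}n^{-\alpha/(m-2+2\alpha)}&\text{if }m\ge3\text{ or }\alpha=1,\\ (\log n/n)^{1/2}&\text{if }m=2\text{ and }\alpha<1.\end{cases}$$

**Sketch of main result** *Let $0<\alpha\le1$ and $h_n\to0$. Suppose that $\lambda=0$, or that $m\ge3$ and $\alpha<1$. Then*

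$$\mathrm P\Big(S_n(f)\to S(f)\ \text{ for all }f\in\mathcal F_\alpha\Big)=1\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{h_n}{h_n^*}>0 .$$

*In this case a bounded subset of $\mathcal F_\alpha$ converges uniformly if and only if it is admissible.*

The full statement is Theorem 3. The scale has a simple explanation when $m\ge3$. A Hölder spike of height $a$ needs the radius $a^{1/\alpha}$, so its Dirichlet energy is of order $a^{2+(m-2)/\alpha}$. One can therefore afford a spike of height $h_n^*$ at every sample point. Across an edge of length $h$, the graph reads a difference of such heights as a slope $h_n^*/h$.

For $m\ge3$ and $\alpha<1$, a vertex must thus have at least of order

$$n(h_n^*)^m=n^{(m-2)(1-\alpha)/(m-2+2\alpha)}$$

neighbors, and no bandwidth $n^{-b}$ with $b>0$ works for all Hölder exponents. The obstruction is absent for the nonlocal continuum energies [4]. It is also absent for every function chosen before the sample is drawn (Proposition 3).

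A Hölder ball of order greater than one is admissible for $\alpha=1$, by the Arzelà–Ascoli theorem. Theorem 3 therefore gives the convergence statements of [13, Theorem 6], without the rate, for every order greater than one as soon as $nh^m/\log n\to\infty$.

Rates require a quantitative form of compactness. If $\partial M=\emptyset$, $1<\sigma\le2$ and $\sigma<m/2$, let $\|f\|_{H^\sigma}=\|(1-\Delta_M)^{\sigma/2}f\|_{L^2}$ and

$$\mathcal G_{\alpha,\sigma}=\{f:\|f\|_\alpha\le1,\ \|f\|_{H^\sigma}\le1\},\qquad a_n=n^{-\alpha/(m-2\sigma+2\alpha)}.\tag{1}$$

By Theorem 2, every method has an error of order at least $a_n^{2-2/\sigma}$ on this class. By Theorem 4, the regularizer attains this order if $\alpha(m+2\sigma-4)<\sigma(m-2\sigma)$.

## 3 Lower bounds for arbitrary graphs and arbitrary methods

This section is deterministic. The letters $c,C$ denote positive constants which depend only on the fixed data and may change from line to line.

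### 3.1 Waves and cutoff functions

We write $B(x,t)=\{y\in M:\|x-y\|\le t\}$. By compactness, $\operatorname{vol}B(x,t)\asymp t^m$ for $t\le1$, and the geodesic distance $d_M$ is comparable to the Euclidean one.

Let $\pi_1,\dots,\pi_d$ be the coordinate functions of $\mathbb R^d$. For $0<\ell\le1$ let $\mathcal W_\ell$ consist of the $2d$ waves $\ell\sin(\pi_b/\ell)$ and $\ell\cos(\pi_b/\ell)$. Then

$$\sum_{v\in\mathcal W_\ell}S(v)=\sum_{b=1}^dS(\pi_b)>0.\tag{2}$$

Moreover, for $\|x-y\|\le\ell$,

$$\sum_{v\in\mathcal W_\ell}(v(x)-v(y))^2=\sum_{b=1}^d4\ell^2\sin^2\frac{\pi_b(x-y)}{2\ell}\ge\frac12\|x-y\|^2.\tag{3}$$

Let $\Gamma\subset M$ have at most $n$ points. Define $\psi_r$ by convolving the indicator of $\{\operatorname{dist}(\cdot,\Gamma)\le2r\}\subset\mathbb R^d$ with a standard mollifier of radius $r$. It equals one within distance $r$ of $\Gamma$ and vanishes beyond distance $3r$. Its derivatives of order $j\le2$ are bounded by $Cr^{-j}$, and its support in $M$ has volume at most $Cnr^m$.

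We treat two situations together:

- **(I)** $\sigma=1$, $\alpha<1$ and $a_n=h_n^*$;
- **(II)** $\partial M=\emptyset$, $1<\sigma\le2$, $\sigma<m/2$, $\alpha\le1$, and $a_n$ is given by (1).

In both cases $\alpha<\sigma$. Hence there is a $\delta>0$ such that, for large $n$,

$$a_n^{1/\alpha}\le n^{-1/m-2\delta}.\tag{4}$$

**Lemma 1.** *Assume (I) or (II), let $n$ be large, and put $r=a_n^{1/\alpha}$. Let $r\le\ell\le1$, with $\ell\ge n^{-1/2}$ if $m=2$. For every $\Gamma$ with at most $n$ points and every $v\in\mathcal W_\ell$ there is a smooth $u$ with $u=(a_n/\ell)v$ on $\Gamma$ and*

$$\|u\|_\alpha+\|u\|_{H^\sigma}\le C,\qquad\|u\|_{H^1}\le Cr^{\sigma-1},\qquad\|u\|_{C^2}\le Cr^{-2}.$$

**Proof:** For $m\ge3$ take $u=(a_n/\ell)\psi_rv$. Its derivatives of order $j\le2$ are bounded by $Ca_nr^{-j}$. Thus

$$|u(x)-u(y)|\le Ca_n\min\{1,\|x-y\|/r\}\le C\|x-y\|^\alpha.$$

Since $nr^{m-2\sigma+2\alpha}=1$, we have $\|u\|_{H^j}\le Ca_nr^{-j}(nr^m)^{1/2}=Cr^{\sigma-j}$ for $j=1,2$. The inequality $\|u\|_{H^\sigma}\le\|u\|_{H^1}^{2-\sigma}\|u\|_{H^2}^{\sigma-1}$ gives the remaining bound.

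For $m=2$ we are in case (I). Let $J$ be the largest integer with $4^Jr\le(n\log n)^{-1/2}$, so that $J\asymp\log n$. Replace $\psi_r$ by

$$\psi=\frac1J\sum_{j=0}^{J-1}\psi_{4^jr}.$$

The pointwise bounds remain true. The gradients of the summands have disjoint supports, so $\int_M\|\nabla\psi\|^2\le Cn/J$. The support of $\psi$ has area at most $C/\log n$. Therefore

$$\int_M\|\nabla u\|^2\le Ca_n^2\Big(\frac nJ+\frac1{\ell^2\log n}\Big)\le C.\qquad\square$$

### 3.2 The lower bounds

**Theorem 1 (Short edges are impossible).** *Let $0<\alpha\le1$, and let $\ell_n>0$ satisfy $\liminf\ell_n/h_n^*=0$. Let $\Gamma_n\subset M$ have at most $n$ points, and let*

$$Q_n(f)=\sum_{x,y\in\Gamma_n}\omega_n(x,y)(f(x)-f(y))^2,$$

*where $\omega_n\ge0$ and $\omega_n(x,y)=0$ for $\|x-y\|>\ell_n$. Then the following hold.*

*(a) There is an $f\in\mathcal F_\alpha\cap H^1$ with $Q_n(f)\not\to S(f)$.*

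*(b) There is an admissible class $\mathcal K$, depending only on $M$, $\alpha$ and $(\ell_n)$, with $\sup_{\mathcal K}|Q_n-S|\not\to0$.*

*(c) If $\alpha<1$ and $Q_n(\pi_b)\to S(\pi_b)$ for all $b$, then $\limsup Q_n(f)=\infty$ on a dense $G_\delta$ subset of $\mathcal F_\alpha\cap H^1$.*

**Proof:** We will include the $\pi_b$ in $\mathcal K$, so we may assume that $Q_n(\pi_b)\to S(\pi_b)$ for all $b$. Restrict $n$ to a subsequence along which $\ell_n/h_n^*\to0$. By (2) and (3), for large $n$ and $\ell_n\le\ell\le1$,

$$\max_{v\in\mathcal W_\ell}Q_n(v)\ge c.\tag{5}$$

*The case $\alpha<1$.* Replace $\ell_n$ by $\max\{\ell_n,n^{-1/m}\}$, which is still $o(h_n^*)$. Let $\mathcal U_n$ be the set of functions given by Lemma 1 in case (I), for all $\Gamma$ and all $v\in\mathcal W_{\ell_n}$. These sets are uniformly bounded in the Banach space $\mathcal F_\alpha\cap H^1$, and (5) gives

$$\sup_{\mathcal U_n}Q_n\ge c(h_n^*/\ell_n)^2\to\infty.$$

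The Banach–Steinhaus theorem for the continuous seminorms $\sqrt{Q_n}$ yields (c), and hence (a).

For (b), let $\mathcal K$ consist of the $\pi_b$ and the sets $(\ell_n/h_n^*)^{1/2}\,\mathcal U_n$. Each of these sets is bounded in $C^2$, and their radii in $\mathcal F_\alpha\cap H^1$ tend to zero. So $\mathcal K$ is admissible, while $\sup_{\mathcal K}Q_n\to\infty$.

*The case $\alpha=1$.* Let $\mathcal U_n$ consist of the functions $\psi_{\ell_n}v$, again for all $\Gamma$ and all $v\in\mathcal W_{\ell_n}$. They are bounded by $\ell_n$, are $C$-Lipschitz, and have supports of volume at most $Cn\ell_n^m\to0$. As before, $\mathcal K=\{\pi_b\}\cup\bigcup_n\mathcal U_n$ is admissible. Since $\sup_{\mathcal U_n}S\to0$, inequality (5) gives (b).

For (a), suppose that $Q_n(f)\to S(f)$ for all Lipschitz $f$, and fix $0<\epsilon<\operatorname{vol}(M)/4$. We construct $n_1<n_2<\cdots$ and Lipschitz functions $u_j$ with disjoint supports such that

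$$\|\nabla u_j\|\le C,\qquad\|u_j\|_\infty\le2^{-j},\qquad\operatorname{vol}(\operatorname{supp}u_j)\le2^{-j}\epsilon,$$

$$Q_{n_j}(u_1+\dots+u_j)\ge c_*,\qquad Q_{n_i}(u_j)\le4^{-j}c_*\quad(i<j).$$

The constants $C$ and $c_*$ will not depend on $j$ or $\epsilon$.

At step $j$, let $D$ be the geodesic distance to the union of the earlier supports and one fixed point. Choose $t>0$ with $\operatorname{vol}\{D\le3t\}\le\operatorname{vol}(M)/2$. The function $\varphi=(D-3t)_+$ has a unit gradient almost everywhere on $\{D>3t\}$, so $S(\varphi)\ge c$.

Let $E_n$ be the set of edges with both ends in $\{D\ge2t\}$. For large $n$ only these edges contribute to $Q_n(\varphi)$. Hence

$$\sum_{E_n}\omega_n(x,y)\|x-y\|^2\ge c\,Q_n(\varphi)\ge c.$$

By (3), some $v\in\mathcal W_{\ell_n}$ has energy at least $c_*>0$ on $E_n$. With $\Gamma=\Gamma_n$ put

$$u_j=\min\{1,(D/t-1)_+\}\,\psi_{\ell_n}v .$$

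Then $u_1+\dots+u_j=v$ at the endpoints of $E_n$. Since $\|u_j\|_\infty\le\ell_n$, all other requirements hold once $n=n_j$ is large enough.

The sum $f=\sum_ju_j$ is Lipschitz and has $S(f)\le C\epsilon$. The triangle inequality gives $Q_{n_j}(f)\ge c_*/4$ for every $j$. This is a contradiction for small $\epsilon$. $\square$

**Theorem 2 (Arbitrary methods).** *Assume (II). For all large $n$, every $\Gamma\subset M$ with at most $n$ points and every map $\Phi:\mathbb R^\Gamma\to\mathbb R$, which may depend on $\Gamma$, $M$ and $p$,*

$$\sup_{f\in\mathcal G_{\alpha,\sigma}}\big|\Phi(f|_\Gamma)-S(f)\big|\ge c\,a_n^{2-2/\sigma}.$$

**Proof:** Put $\ell=a_n^{1/\sigma}$, so that $r=a_n^{1/\alpha}=o(\ell)$. By (2) there is a $v\in\mathcal W_\ell$ with $S(v)\ge c$. Let $u$ be given by Lemma 1. The function $f=\ell^{\sigma-1}v-u$ vanishes on $\Gamma$. Since $\|v\|_{H^\sigma}\le C\ell^{1-\sigma}$, we have $f/C\in\mathcal G_{\alpha,\sigma}$. Moreover, for large $n$,

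$$\sqrt{S(f)}\ge c\,\ell^{\sigma-1}-Cr^{\sigma-1}\ge\tfrac c2\,\ell^{\sigma-1}.$$

But $\Phi$ returns the same value for $f/C$ and for $0$. $\square$

## 4 Convergence of the regularizer above the critical bandwidth

### 4.1 Assumptions

All results of this section are stated under the following conditions.

**Assumption 1**

- *$M$, $p$ and the sample are as in Section 2.1.*
- *On $(0,\infty)$ the kernel $k$ is nonnegative, non-increasing, Lipschitz and not identically zero. It vanishes at $0$ and beyond $R_k^2$.*
- *The bandwidth $h=h_n$ is deterministic and tends to zero.*

The conditions on $p$ and $k$ are weaker than those of [13]. We will often impose in addition

$$\lambda=0\qquad\text{or}\qquad nh^m/\log n\to\infty.\tag{D}$$

"Eventually" means almost surely for all large $n$. Constants are deterministic, but may depend on the lower limits assumed for the bandwidth. We write

$$\|f\|_n^2=\frac1n\sum_{i=1}^nf(X_i)^2,\qquad N(t)=\max_{x\in M}\#\{i\le n:X_i\in B(x,t)\},\qquad\epsilon_n=\sqrt{\frac{\log n}{nh^m}},$$

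and $p_h(x)=\int_Mk_h(x,y)p(y)\,dV(y)$. For the inequalities of Bernstein, Chernoff and McDiarmid see [3].

### 4.2 Results and proofs

We begin with four auxiliary lemmas, which are proved in the appendix.

**Lemma 2 (Smoothing).** *For small $t$ there are operators $A_tf(x)=\int\kappa_t(x,z)f(z)\,dV(z)$ into $C^\infty(M)$ and a constant $L$ such that $A_t1=1$, $|\kappa_t|\le Ct^{-m}$, and $\kappa_t(x,z)=0$ for $\|x-z\|>Lt$. They have the following properties.*

*(a) $\|f-A_tf\|_\infty\le Ct^\alpha[f]_\alpha$ and $[A_tf]_\alpha\le C[f]_\alpha$. If $f\in H^1$, then $A_tf\to f$ in $H^1$ as $t\to0$.*

*(b) At every $x\in M$,*
$$|A_tf-A_{t/2}f|+t\|\nabla A_tf\|+t^2\|\nabla^2A_tf\|\le Ct^{1-m}\int_{B(x,Lt)}\|\nabla f\|.$$

*(c) Let $\partial M=\emptyset$. Then $\kappa_t$ is $Ct^{-m-1}$-Lipschitz, and at every $x\in M$,*
$$|A_tf-A_{t/2}f|+t^2\|\nabla^2A_tf\|\le Ct^{2-m}\int_{B(x,Lt)}\big(|f|+\|\nabla f\|+\|\nabla^2f\|\big).$$
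*Furthermore, for $1\le\sigma\le2$,*
$$\|f-A_tf\|_{L^2}+t\|f-A_tf\|_{H^1}+t^2\|A_tf\|_{H^2}\le Ct^\sigma\|f\|_{H^\sigma}.$$

On a closed manifold, cutting the eigenfunction expansion of $f$ at the frequency $1/t$ gives

$$f=f_1+f_2,\qquad t\|f_1\|_{H^1}+t^2\|f_2\|_{H^2}\le Ct^\sigma\|f\|_{H^\sigma}.\tag{6}$$

To bound a seminorm by a multiple of $t^\sigma\|f\|_{H^\sigma}$, it therefore suffices to treat $\sigma=1$ and $\sigma=2$.

**Lemma 3 (Clusters).** *Fix $\delta>0$ and a deterministic sequence $t_n\to0$. Eventually the following hold.*

*(a) $N(t)\le C(nt^m+\log n)$ for all $t>0$.*

*(b) $N(n^{-1/m-\delta})\le C$.*

*(c) If $m=2$, then $\max_i\sum_{j\ne i}\log_+\big(t_n/\|X_i-X_j\|\big)\le C(nt_n^2+\log n)$.*

**Lemma 4 (Degrees and smooth functions).** *One has $p_h\asymp1$. If $\partial M=\emptyset$, then $p_h=C_1p+O(h^2)$ uniformly. If $\epsilon_n\to0$, then eventually $\max_i|d_i-p_h(X_i)|\le C\epsilon_n$. Hence, under (D), eventually*

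$$c\,h^{-m}\mathbf 1\{0<\|X_i-X_j\|\le ch\}\le w_{ij}\le Ch^{-m}\mathbf 1\{\|X_i-X_j\|\le R_kh\}.\tag{7}$$

*If (D) holds and $\liminf nh^m>0$, then almost surely $S_n(g)\to S(g)$ for all $g\in C^1(M)$.*

**Lemma 5 (Infinite energy).** *If (D) holds and $\liminf nh^m/\log n>0$, then almost surely $S_n(f)\to\infty$ for all continuous $f\notin H^1$.*

The next proposition is the converse of Lemma 1. It shows that the sample values of a function cannot depart from its local averages by more than spikes allow. The small factor $\eta$ will give us the endpoint $h\asymp h_n^*$.

**Proposition 1 (Sampling inequality).** *Assume (I) or (II), and $h\ge n^{-1/m}$. Almost surely, for every $\eta\in(0,1]$ and all large $n$, every $f\in\mathcal F_\alpha\cap H^\sigma$ satisfies*

$$\|f-A_hf\|_n\le C\eta\,a_n[f]_\alpha+C_\eta(a_n+h^\sigma)\|f\|_{H^\sigma}.$$

**Proof:** Put $r=(\eta a_n)^{1/\alpha}$, and let $t$ range over the numbers $2^{-j}h\ge r$ with $j\ge0$. If $t_*$ is the smallest of them, then

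$$f-A_hf=(f-A_{t_*/2}f)+\sum_t(A_{t/2}f-A_tf).$$

By Lemma 2(a), the first term is at most $C\eta a_n[f]_\alpha$ everywhere. It remains to bound the sum.

*The case $m\ge3$.* Every point of $M$ lies in at most $N(Lt)$ of the balls $B(X_i,Lt)$. Lemma 2(b,c), the Cauchy–Schwarz inequality and (6) give

$$\|A_{t/2}f-A_tf\|_n\le C\Big(\frac{N(Lt)\,t^{2\sigma-m}}n\Big)^{1/2}\|f\|_{H^\sigma}.$$

Let $\rho=n^{-1/m-\delta}$, with $\delta$ from (4). Use Lemma 3(b) when $Lt\le\rho$, and Lemma 3(a) otherwise. Since $0<2\sigma<m$, the resulting sums are geometric. The coefficients add up to at most

$$C\Big(\frac{r^{2\sigma-m}}n\Big)^{1/2}+C\Big(\frac{\rho^{2\sigma-m}\log n}n\Big)^{1/2}+Ch^\sigma.$$

The first term equals $C_\eta a_n$. For large $n$ it dominates the second, because $\rho/r\ge n^\delta$.

*The case $m=2$.* Here we must treat all scales together. By Lemma 2(b), the sum at $X_i$ is at most $C\int K_i\|\nabla f\|$ in absolute value, where

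$$K_i=\sum_tt^{-1}\mathbf 1_{B(X_i,Lt)}.$$

A pair of scales $t'\le t$ contributes at most $Ct'/t$ to $\int K_iK_j$. It contributes nothing unless $\|X_i-X_j\|\le2Lt$. Thus, for large $n$,

$$\int K_i^2\le C\log n,\qquad\int K_iK_j\le C\log_+\frac{4Lh}{\|X_i-X_j\|}\quad(i\ne j).$$

The squared norm of the map $F\mapsto(\int K_iF)_i$ from $L^2(M)$ to $\mathbb R^n$ is the norm of the Gram matrix $(\int K_iK_j)$. This is at most the largest row sum, which Lemma 3(c) bounds by $C(nh^2+\log n)$. Dividing by $n$ proves the claim. $\square$

**Proposition 2.** *Let $0<\alpha\le1$. Assume (D) and $\liminf h/h_n^*>0$. Almost surely, for every $\eta>0$ and all large $n$,*

$$S_n(f)\le\eta[f]_\alpha^2+C_\eta\|f\|_{H^1}^2\qquad\text{for all }f\in\mathcal F_\alpha\cap H^1.$$

**Proof:** For a large constant $L'$ put

$$Z(y)=\frac{\#\{i\le n:X_i\in B(y,L'h)\}}{nh^m}.$$

Adjacent vertices are joined by a path in $M$ of length at most $Ch$. For $t\le h$, Lemma 2(b) therefore gives

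$$|A_tf(X_i)-A_tf(X_j)|^2\le Ch^2t^{-m}\int_{B(X_i,L'h)\cap B(X_j,L'h)}\|\nabla f\|^2.$$

Summing over the edges with (7), we obtain

$$S_n(A_tf)\le C(h/t)^m\int_MZ^2\|\nabla f\|^2.\tag{8}$$

*The case $\alpha<1$.* Here $\liminf nh^m/\log n>0$. This implies $Z\le C$ by Lemma 3(a), and so

$$S_n(A_hf)\le C\|f\|_{H^1}^2,\qquad S_n(e)\le Ch^{-2}\|e\|_n^2\quad\text{for every function }e.\tag{9}$$

Take $e=f-A_hf$ and apply Proposition 1 in case (I), using $a_n\le Ch$.

*The case $\alpha=1$.* Now we only know that $nh^m\ge c$. The third moment of a binomial variable gives $\mathbb EZ(y)^3\le C$. Moving one sample point changes

$$Y=\int_M\min\{Z,\log^2n\}^3$$

by at most $C\log^4n/n$. McDiarmid's inequality yields $\mathrm P(Y>\mathbb EY+1)\le\exp(-cn/\log^8n)$. By Lemma 3(a) the truncation is eventually inactive. Hence eventually $\int Z^3\le C$.

Take $t=\theta h$ with $\theta\le1$. The number of edges is at most $Cn^2h^m\int Z^2$, so Lemma 2(a) gives $S_n(f-A_tf)\le C\theta^2[f]_1^2$. Splitting the integral in (8) at the level $Z=T$, we get

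$$S_n(f)\le C\big(\theta^2+\theta^{-m}T^{-1}\big)[f]_1^2+C\theta^{-m}T^2\|f\|_{H^1}^2.$$

Choose first $\theta$ small and then $T$ large. $\square$

Before the main theorem we record that a function fixed in advance does not see the critical bandwidth.

**Proposition 3.** *If $nh^m/\log n\to\infty$ and $f\in\mathcal F_\alpha$ is fixed, then $S_n(f)\to S(f)$ almost surely.*

**Proof:** By Lemma 5 we may assume $f\in H^1$. For $u\in\mathcal F_\alpha\cap H^1$, summing Lemma 2(b) over dyadic scales gives $|u-A_hu|\le Ch\,u^*$, where $u^*$ is the Hardy–Littlewood maximal function of $\|\nabla u\|$. By (9), the strong law of large numbers and the maximal theorem, $\limsup S_n(u)\le C\|u\|_{H^1}^2$ almost surely. Apply this to $u=f-A_{1/j}f$ for all large $j$, and apply Lemma 4 to $A_{1/j}f$. $\square$

**Theorem 3 (The critical bandwidth).** *Let $0<\alpha\le1$. Suppose that (D) holds, or that $m\ge3$ and $\alpha<1$. Then the following are equivalent.*

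*(i) $\liminf h_n/h_n^*>0$.*

*(ii) Almost surely, $S_n(f)\to S(f)\in[0,\infty]$ for all $f\in\mathcal F_\alpha$.*

*(iii) For every admissible class $\mathcal F$, almost surely $\sup_{\mathcal F}|S_n-S|\to0$.*

*If (i) holds, then on a single event of probability one a bounded set $\mathcal F\subset\mathcal F_\alpha$ satisfies $\sup_{\mathcal F}|S_n-S|\to0$ if and only if it is admissible. If (i) fails, then the convergence in (ii) and (iii) fails for every realization of the sample, without any restriction on $\lambda$.*

**Proof:** The last assertion is Theorem 1 with $\ell_n=R_kh_n$.

Assume (i). Then (D) holds in all cases, since $n(h_n^*)^m$ is a positive power of $n$ when $m\ge3$ and $\alpha<1$. We work on the event where the conclusions of Lemma 4, Proposition 2 and, if $\alpha<1$, Lemma 5 hold.

Let $\mathcal F$ be admissible, with Hölder norms at most $s$, and let $\eta,\tau>0$. Smoothing a finite $H^1$-net of $\mathcal F$ with Lemma 2(a), we find finitely many smooth functions such that each $f\in\mathcal F$ has one of them, $g$, with

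$$\|f-g\|_{H^1}\le\tau,\qquad[f-g]_\alpha\le Cs.$$

Lemma 4, Proposition 2 and the triangle inequality give

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\sqrt{S_n(f)}-\sqrt{S(f)}\Big|\le\big(C\eta s^2+C_\eta\tau^2\big)^{1/2}+C\tau.$$

Let $\tau\to0$ and then $\eta\to0$. Since $S$ is bounded on $\mathcal F$, this proves uniform convergence, on an event which does not depend on $\mathcal F$. Taking singletons gives (ii) for $f\in H^1$. Functions outside $H^1$ occur only for $\alpha<1$ and are covered by Lemma 5.

Conversely, let $\mathcal F$ be bounded in $\mathcal F_\alpha$ with $\Delta_n=\sup_{\mathcal F}|S_n-S|\to0$. Every sequence in $\mathcal F$ has a subsequence $f_j$ which converges uniformly to some $f\in\mathcal F_\alpha$. For each large $n$,

$$\limsup_jS(f_j)\le S_n(f)+\Delta_n<\infty.$$

Thus $f\in H^1$ and $f_j\to f$ weakly in $H^1$. Letting $n\to\infty$ and using (ii) gives $\limsup_jS(f_j)\le S(f)$. Hence the convergence is strong, and $\mathcal F$ is admissible. $\square$

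For the classes (1) we can determine the size of the error.

**Theorem 4 (Exact rate and optimality).** *Let $\partial M=\emptyset$, $\lambda\in\mathbb R$, $0<\alpha\le1$, $1<\sigma\le2$ and $\sigma<m/2$. If $nh^{m+4\sigma-4}\ge\log n$, then eventually*

$$\sup_{f\in\mathcal G_{\alpha,\sigma}}|S_n(f)-S(f)|\asymp h^{2\sigma-2}+\frac{a_n^2}{h^2}.$$

*If $\alpha(m+2\sigma-4)<\sigma(m-2\sigma)$, then the choice $h=a_n^{1/\sigma}$ is allowed. It gives the rate $a_n^{2-2/\sigma}$, which is optimal among all methods that use $n$ function values.*

**Proof:** The hypothesis says that $\epsilon_n\le h^{2\sigma-2}$. In particular (D) and (9) hold.

*Lower bound.* Let $\ell=\theta h$. By (2) and (9), some $v\in\mathcal W_\ell$ has $S(v)\ge c$ and $S_n(v)\le C\theta^2$. Fix $\theta$ small. Since $\ell^{\sigma-1}v/C\in\mathcal G_{\alpha,\sigma}$, the supremum is at least $ch^{2\sigma-2}$.

Next apply Lemma 1 to the sample, with $\ell=R_kh$. By (3) and Lemma 4, one of the resulting functions has $S_n(u)\ge ca_n^2/h^2$. By (4) it has $S(u)\le Cr^{2\sigma-2}=o(h^{2\sigma-2})$. The two examples together give the lower bound.

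*Upper bound.* Let $\hat S_n$ be defined with the weights

$$\hat w(x,y)=k_h(x,y)\big(C_1^2p(x)p(y)\big)^{-\lambda}.$$

By Lemma 4, $|S_n-\hat S_n|\le Ch^{2\sigma-2}\hat S_n$. Since $S$ is bounded on $\mathcal G_{\alpha,\sigma}$, it suffices to treat $\hat S_n$.

For $f\in\mathcal G_{\alpha,\sigma}$ put $g=A_hf$, $e=f-g$ and $\beta=a_n+h^\sigma$. We show that consecutive terms of

$$\hat S_n(f),\quad\hat S_n(g),\quad\mathbb E\hat S_n(g),\quad S(g),\quad S(f)$$

differ by at most $C\beta^2/h^2$. For $y=\exp_x\xi$ we have $\|x-y\|^2=\|\xi\|^2+O(\|\xi\|^4)$ and $dV(y)=(1+O(\|\xi\|^2))\,d\xi$. Hence, on the relevant range $\|\xi\|\le Ch$,

$$k_h(x,y)\,dV(y)=h^{-m}\big[k(\|\xi\|^2/h^2)+O(h^2)\big]\,d\xi.\tag{10}$$

*Step 1.* We have

$$\hat S_n(f)-\hat S_n(g)=\hat S_n(e)+\frac2n\sum_ie(X_i)L_ng(X_i),$$

where

$$L_ng(X_i)=\frac1{(n-1)h^2}\sum_j\hat w(X_i,X_j)\big(g(X_i)-g(X_j)\big).$$

Consider the vector $\frac1{(n-1)h^2}\sum_j\hat w(X_i,X_j)\exp_{X_i}^{-1}X_j$. Conditionally on $X_i$, its mean is $O(1)$, by (10) and the symmetry $\xi\mapsto-\xi$. By Bernstein's inequality it is eventually within $C\epsilon_n/h$ of this mean for all $i$. Taylor's formula now gives

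$$|L_ng(X_i)|\le C(1+\epsilon_n/h)\|\nabla g(X_i)\|+CG(X_i),\qquad G(x)=\sup_{B(x,Ch)}\|\nabla^2g\|.$$

Since $N(Ch)\le Cnh^m$, Lemma 2(b,c) and (6) give $\|\nabla g\|_n\le C$ and $\|G\|_n\le Ch^{\sigma-2}$. Also $\epsilon_n\le h^{\sigma-1}$, so $\|L_ng\|_n\le Ch^{\sigma-2}$. Proposition 1 gives $\|e\|_n\le C\beta$. With (9) we conclude that

$$|\hat S_n(f)-\hat S_n(g)|\le C\beta^2/h^2+C\beta h^{\sigma-2}\le C\beta^2/h^2.$$

*Step 2.* Let $T_n(z,z')$ be the bilinear form of $\hat S_n$ evaluated at $\kappa_h(\cdot,z)$ and $\kappa_h(\cdot,z')$. It is symmetric and vanishes for $\|z-z'\|>Ch$. Its integral in either variable is zero, because $A_h1=1$. Therefore

$$\hat S_n(g)=-\frac12\iint T_n(z,z')\big(f(z)-f(z')\big)^2\,dV(z)\,dV(z').$$

For fixed $z,z'$, the quantity $T_n$ is a U-statistic. Its kernel is bounded by $b=Ch^{-3m-2}$ and vanishes unless both arguments lie in $B=B(z,Ch)$.

Let $\nu$ be the number of sample points in $B$. Conditionally on $\nu$, we have $T_n=\frac{\nu(\nu-1)}{n(n-1)}U$, where $U$ is a U-statistic of $\nu$ independent points with law $P(\cdot\,|B)$. Its mean $\mu$ satisfies $\mathbb ET_n=P(B)^2\mu$. Hoeffding's inequality [14] states that

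$$\mathrm P\big(|U-\mu|>bt\ \big|\ \nu\big)\le2e^{-\lfloor\nu/2\rfloor t^2/2}.$$

Apply also Bernstein's inequality to $\nu$. Outside a set whose probability is below any prescribed power of $1/n$, we get $\nu=nP(B)(1+O(\epsilon_n))$ and $|U-\mu|\le Cb\epsilon_n$. Hence

$$|T_n-\mathbb ET_n|\le C\epsilon_nh^{-m-2}.$$

Both $T_n$ and $\mathbb ET_n$ are $Ch^{-3m-3}$-Lipschitz in $(z,z')$. A union bound over a net of polynomial size shows that the estimate eventually holds for all $z,z'$. By the Poincaré inequality,

$$|\hat S_n(g)-\mathbb E\hat S_n(g)|\le\frac{C\epsilon_n}{h^{m+2}}\iint_{\|z-z'\|\le Ch}\big(f(z)-f(z')\big)^2\le C\epsilon_n\le Ch^{2\sigma-2}.$$

*Step 3.* With $q=C_1^{-\lambda}p^{1-\lambda}$,

$$\mathbb E\hat S_n(g)=\frac1{2h^2}\iint k_h(x,y)q(x)q(y)\big(g(x)-g(y)\big)^2\,dV(x)\,dV(y).$$

Let $\gamma(t)=\exp_x(t\xi)$ join $x$ to $y$, and put $F=(g\circ\gamma)'$. The Poincaré inequality on $[0,1]$ gives

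$$0\le\int_0^1F^2\,dt-\big(g(y)-g(x)\big)^2\le\|\xi\|^4\int_0^1\|\nabla^2g(\gamma(t))\|^2\,dt.$$

For each $t\in[0,1]$ we also have

$$q(x)q(y)=\big[q^2+(1-2t)\,q\langle\nabla q,\dot\gamma\rangle\big]_{\gamma(t)}+O(h^2).$$

Insert these two formulas and (10). For fixed $t$, change variables from $(x,\xi)$ to $(\gamma(t),\dot\gamma(t))$. This preserves $\|\xi\|$ and, by Liouville's theorem, the measure $dV\,d\xi$. The term with $q^2$ gives exactly $S(g)$. The term with $\nabla q$ is odd in $\dot\gamma$ and integrates to zero. By Lemma 2(c), the remaining terms give

$$|\mathbb E\hat S_n(g)-S(g)|\le Ch^2\|g\|_{H^2}^2\le Ch^{2\sigma-2}.$$

*Step 4.* Integration by parts and Lemma 2(c) give

$$|S(f)-S(g)|\le C\big(\|e\|_{H^1}^2+\|g\|_{H^2}\|e\|_{L^2}\big)\le Ch^{2\sigma-2}.$$

This completes the upper bound.

Finally, for $h=a_n^{1/\sigma}$ the quantity $nh^{m+4\sigma-4}$ is a positive power of $n$ exactly when $\alpha(m+2\sigma-4)<\sigma(m-2\sigma)$. Optimality follows from Theorem 2. $\square$

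The parameter condition holds for all $\alpha\le1$ when $m>2\sigma+4$. For any $m\ge3$ and $\alpha<1$, it holds when $\sigma$ is close to one. For example, on Lipschitz functions with bounded $H^2$ norm in dimension $m\ge9$, the optimal rate is $n^{-1/(m-2)}$. The regularizer attains it with $h=n^{-1/(2m-4)}$. Knowing $M$ and $p$ and choosing the points freely would improve only the constant.

Theorem 3 leaves one gap. If $\lambda\ne0$ and either $m=2$ or $\alpha=1$, then $\liminf h/h_n^*>0$ is necessary and $nh^m/\log n\to\infty$ is sufficient. Between these conditions the degrees need not concentrate uniformly, and we have not determined the exact threshold.

## Appendix: Proofs of the auxiliary lemmas

**Proof of Lemma 2:** Choose finitely many charts $\phi_a$, defined on balls or half balls, a subordinate smooth partition of unity $\chi_a$, and a radial mollifier $\zeta_t$. Put

$$A_tf=\sum_a\chi_a\cdot\big[(f\circ\phi_a)*\zeta_t\big]\circ\phi_a^{-1},$$

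where functions on half balls are extended by even reflection. The kernel has mass one and the stated support, and its $x$-derivatives of order $j\le2$ are bounded by $Ct^{-m-j}$.

Subtracting the constant $f(x)$ gives $|f-A_tf|+t\|\nabla A_tf\|\le Ct^\alpha[f]_\alpha$. This implies both inequalities in (a). Convergence in $H^1$ holds in each chart. For (b), subtract the mean of $f$ over a coordinate ball or half ball of radius $Ct$, and use the $L^1$ Poincaré inequality there.

If $\partial M=\emptyset$, the kernel is smooth in $z$ as well, with the stated Lipschitz bound. Convolution with $\zeta_t-\zeta_{t/2}$ annihilates affine functions. Two applications of the Poincaré inequality in each chart therefore bound $A_tf-A_{t/2}f$ as in (c). The bound on $\nabla^2A_tf$ follows by moving the derivatives onto $f$. The norm estimates for $\sigma=1,2$ are the usual ones for an even mollifier, and (6) extends them to $1<\sigma<2$. $\square$

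**Proof of Lemma 3:** We have $N(t)\le1+\max_i\#\{j\ne i:\|X_j-X_i\|\le2t\}$. Conditionally on $X_i$, this count is binomial with mean at most $Cnt^m$.

For (a), apply Chernoff's bound for all $i$ and all dyadic $t$ between $n^{-1/m}$ and twice the diameter of $M$, and use monotonicity in $t$.

For (b), the probability that one of the counts reaches $J$ is at most $n(Cn^{-m\delta})^J$. This is summable for a large fixed $J$.

For (c), note that in dimension two $\mathbb E\max\{1,t/\|x-X_1\|\}\le1+Ct^2$ for all $x\in M$. The exponential of the $i$-th sum thus has expectation at most $\exp(Cnt_n^2)$. By Markov's inequality, the sum exceeds $Cnt_n^2+3\log n$ with probability at most $n^{-3}$.

In each case the Borel–Cantelli lemma finishes the proof. $\square$

**Proof of Lemma 4:** The volume bounds give $p_h\asymp1$. By (10), which is valid away from the boundary, $p_h=C_1p+O(h^2)$ uniformly on compact subsets of $M\setminus\partial M$. Bernstein's inequality, conditionally on $X_i$, gives the estimate for $d_i$. The bounds (7) follow.

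Fix $g\in C^1(M)$. As in [13], let $\tilde S_n$ be $S_n$ with each $d_i$ replaced by $p_h(X_i)$. Under (D) we have $S_n=(1+o(1))\tilde S_n$ almost surely. By (10) and dominated convergence, $\mathbb E\tilde S_n(g)\to S(g)$.

The kernel $H$ of the U-statistic $\tilde S_n(g)$ satisfies $0\le H\le Ch^{-m}$ and $\sup_x\mathbb EH(x,X_1)\le C$. Expand the fourth central moment as a sum over multigraphs with four edges. A term vanishes if one of its edges is disjoint from the others. So only one component with four edges, or two components with two edges each, can occur.

Consider a component with $s$ edges and $\nu\le s+1$ vertices. Bound the factors outside a spanning tree by $Ch^{-m}$, and integrate over the tree starting from its leaves. Including the normalization and the number of placements, the component contributes at most

$$Cn^{\nu-2s}h^{-m(s-\nu+1)}=Cn^{1-s}(nh^m)^{-(s-\nu+1)}\le Cn^{1-s}.$$

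The fourth central moment is therefore $O(n^{-2})$, and $S_n(g)\to S(g)$ almost surely.

This holds simultaneously on a countable dense subset of $C^1(M)$ containing the $\pi_b$. It extends to all of $C^1(M)$ because $S_n(g)\le[g]_1^2\sum_bS_n(\pi_b)$. $\square$

**Proof of Lemma 5:** We use paths of well-filled cells, a device familiar from percolation arguments such as [5]. It suffices to show that a continuous $f$ with $\liminf S_n(f)<\infty$ belongs to $H^1$ in each of finitely many charts $[0,1]^m$ whose relative interiors cover $M$.

Divide the cube into cells with side comparable to $h$. Take them so small that, by (7), sample points in adjacent cells are joined with weight at least $ch^{-m}$. Every cell has probability at least $2c_0h^m$ for some $c_0>0$. Call a cell *bad* if it contains fewer than $c_0nh^m$ sample points, and *good* otherwise.

By Chernoff's bound, $J$ given cells are all bad with probability at most $\exp(-Jc_0nh^m/4)$. This is at most $n^{-3}$ for a large fixed $J$. Adjusting the side slightly, group the cells into cubic blocks of $J^m$ cells. The *window* of a block is its union with the blocks touching it. There are $O(n)$ ways to choose $J$ cells in a common window, so eventually every window contains fewer than $J$ bad cells.

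In each block, select a cell which differs in every coordinate from every bad cell of the window. Join the selected cells of two blocks with a common face by changing one coordinate after another. This path stays in the two blocks. Since $m\ge2$, each of its cells shares a coordinate with one of its ends, and is therefore good.

For a good cell $A$, let $F(A)$ be the mean of $f$ over the sample points in $A$. Jensen's inequality gives

$$h^{m-2}\sum_{A,A'\text{ good and adjacent}}\big(F(A)-F(A')\big)^2\le CS_n(f).$$

Let $F_n$ be the function which equals, on each block, the value of $F$ at the selected cell. The paths have bounded length and bounded overlap. Hence the difference quotients of $F_n$ in the coordinate directions, with the block side as step, have squared $L^2$ norm at most $CS_n(f)$.

Since $f$ is uniformly continuous, $F_n\to f$ uniformly. Along a subsequence on which $S_n(f)$ is bounded, the difference quotients have weak limits in $L^2$. These are the distributional derivatives of $f$, so $f\in H^1$. $\square$
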